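# SHARP LIMITS TO REGULARITY AND UNIQUENESS FOR CONSTRAINED *M*-ESTIMATES

Claude

*Autonomous unpublished manuscript*

The scale of a constrained $M$-functional in $p$ dimensions minimizes a profile objective function which involves a tuning constant $c$. For the exponentially weighted $\rho$ function, Kent and Tyler showed that there is at most one local minimum under certain distributions, and gave an example with two. For this $\rho$ function and every $n$, we find the exact value of $c$ beyond which $n$ local minima can occur. We do so for arbitrary radial distributions, for elliptical distributions with radially nonincreasing densities and for normal scale mixtures. The extremal examples come from Gaussian quadrature. Over arbitrary radial distributions, the largest number of local minima is asymptotic to $\frac12\exp(c/p-\gamma)$, where $\gamma$ is Euler's constant. Over the same class, with breakdown parameter $\varepsilon\le1/2$, the constrained minimizer is always unique if and only if $c\le(e-1)p/(2\varepsilon)$. For the biweight $\rho$ function and the elliptical class, the number of strict local minima is at most one if $c\le5p/4+1$ and can be infinite otherwise.

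*Key words and phrases.* Constrained $M$-estimates, elliptical symmetry, Gaussian quadrature, local minima, total positivity.

## 1. Introduction and summary.

The constrained $M$-functional (CM-functional) of Kent and Tyler (1996) assigns to a random vector $\mathbf X\in\mathbb R^p$ the pairs $(\boldsymbol\mu,\Sigma)$ which minimize

$$L(\boldsymbol\mu,\Sigma)=cE\{\rho(S)\}+\tfrac12\log\det\Sigma\quad\text{subject to}\quad E\{\rho(S)\}\le\varepsilon. \tag{1.1}$$

Here $S=(\mathbf X-\boldsymbol\mu)^T\Sigma^{-1}(\mathbf X-\boldsymbol\mu)$, the function $\rho$ increases from 0 to 1, $c>0$ and $0<\varepsilon<1$. We consider the exponentially weighted function $\rho(s)=1-e^{-s}$ and the biweight function $\rho(s)=1-(1-s)_+^3$.

Let $\mathscr E_p$ be the class of elliptical distributions with radially nonincreasing densities. Suppose the law of $\mathbf X$ is in $\mathscr E_p$, with parameters $(\boldsymbol\mu_0,\Sigma_0)$, and let $S_0$ be the corresponding value of $S$. If $\rho$ or the radial density is strictly monotone, the solutions of (1.1) are the pairs $(\boldsymbol\mu_0,\Sigma_0/\kappa)$ for which $\kappa$ minimizes

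$$l(\kappa)=cE\{\rho(\kappa S_0)\}-\frac p2\log\kappa \tag{1.2}$$

subject to

$$E\{\rho(\kappa S_0)\}\le\varepsilon; \tag{1.3}$$

see Tatsuoka and Tyler [(2000), Theorem 4.2]. The influence function and the asymptotic distribution of the estimate require this minimizer to be unique.

Kent and Tyler (2001) introduced a notion of "regularity" for $S_0$, under which $l$ has at most one local minimum for every $c$. For the exponentially weighted $\rho$ they proved regularity of the positive stable laws and of the convolution powers, of order at least one, of laws in Bondesson's class. They also checked numerically that a mixture of two bivariate normal distributions gives two local minima at $c=8.3$. This leaves three questions. How small can $c$ be in such an example? How many local minima, or tied global minima, are possible at a given $c$? What happens for the biweight?

We study these questions for three classes of laws of $S_0$: the class $\mathscr P$ of all laws on $(0,\infty)$, the laws arising from $\mathscr E_p$, and those arising from the class $\mathscr N_p$ of normal scale mixtures. For a given class, let $N(c)$ be the supremum of the number of strict local minima of $l$. Let $K(c,\varepsilon)$ be the supremum of the number of global minimizers of $l$ under (1.3). Write $H_n=1+\frac12+\dots+\frac1n$.

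For the exponentially weighted $\rho$, the answer in $\mathscr P$ is as follows. Let $s_i$ and $\omega_i$ be the nodes and weights of the $n$-point Gauss–Laguerre rule. Then

$$N(c)\ge n\iff c>\frac p2\sum_{i=1}^n\omega_i\frac{e^{s_i}}{s_i}, \tag{1.4}$$

and, for $\varepsilon\le1/2$,

$$K(c,\varepsilon)\ge n+1\iff c>\frac p{2\varepsilon}\sum_{i=1}^n\omega_i\frac{e^{s_i}-1}{s_i}. \tag{1.5}$$

Both counts are therefore finite, and both grow exponentially in $c$. The other two classes also have exact thresholds for $N(c)$. Restricting to $\mathscr E_p$ reduces $N(c)$ asymptotically only by the factor $e^{-1/p}$, whereas restricting to $\mathscr N_p$ halves the exponent. In $\mathscr N_2$, the setting of Kent and Tyler's example, $n$ local minima are possible exactly when $c>4H_n$.

Section 2 proves a general threshold theorem for mixtures, and Section 3 evaluates the thresholds. Section 4 shows that for the biweight, in $\mathscr P$ and in $\mathscr E_p$, infinitely many local minima become possible as soon as two do. Section 5 treats regression.

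Our tools are the counting of sign changes [Karlin (1968)] and moment theory [Karlin and Studden (1966)]. Lemmas 2.1 and 2.2 are versions of classical facts; for the use of moment theory to prescribe zeros, see Micchelli and Pinkus (1977). The closest counting results known to us concern normal location mixtures with unit variance and means in $[-A,A]$. These have $O(A^2)$ modes [Dytso, Yagli, Poor and Shamai (2020)], and this order is attained [Kashyap and Krishnapur (2020), Polyanskiy and Wu (2020)]. In our problem the mixing distribution is unrestricted, crossings of a given level are counted, and the maximum is found exactly. We know of no earlier determination of $N(c)$ or $K(c,\varepsilon)$.

## 2. The main threshold theorem.

Put $a=p/2$ and $M=2c/p$. Each of our classes consists of the laws of $S_0=TZ$, where $T>0$ is arbitrary and independent of a fixed variable $Z$. For $\mathscr P$, $Z=1$. For $\mathscr N_p$, $Z$ is gamma with shape $a$. For $\mathscr E_p$, whose standardized members are the mixtures of uniform distributions on balls, $Z=U^{1/a}$ with $U$ uniform on $(0,1)$.

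Let $G(t)=E\{\rho(e^tZ)\}$, which is a distribution function, and let $g=G'$. If $w$ is $M$ times the law of $-\log T$, then $l(e^t)/a$ equals

$$\Lambda_w(t)=(G*w)(t)-t,\qquad\text{so that}\qquad\Lambda_w'=g*w-1. \tag{2.1}$$

Here $(G*w)(t)=\int G(t-x)\,w(dx)$, and $w$ ranges over all positive measures of total mass $|w|=M$. The constraint (1.3) becomes

$$(G*w)(t)\le\varepsilon M. \tag{2.2}$$

In what follows, $\sigma$ denotes a function of at most polynomial growth plus a finite linear combination of atoms $\delta_x$ and dipoles $\delta_x'$. Functions are identified with the measures having them as densities. We say that $\sigma$ has *at most $k$ sign changes* if $q\sigma$ is a nonzero positive measure for some polynomial $q$ of degree at most $k$ with only real roots. Zeros are always counted with multiplicity.

**DEFINITION 2.1.** A positive probability density $g$ in the Schwartz class is a "Descartes density" if $g*\sigma$ has at most $k$ real zeros whenever $\sigma$ has at most $k$ sign changes.

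For such a $g$ and each $n\ge1$, Lemma 2.2 below gives a unique positive measure $w^*$ with $n$ atoms for which $g*w^*-1$ has a zero of order $2n$ at the origin. Set

$$M_n=|w^*|,\qquad A_n=(G*w^*)(0). \tag{2.3}$$

**THEOREM 2.1.** *Let $g$ be a Descartes density, $n\ge1$, $M>0$ and $0<\varepsilon<1$.*

(a) *There is a positive measure $w$ of mass $M$ for which $\Lambda_w$ has at least $n$ strict local minima if and only if $M>M_n$.*

(b) *If $|w|=M$ and $\Lambda_w$ has at least $n+1$ global minimizers under* (2.2), *then $\varepsilon M>A_n$. Conversely, if $\varepsilon M>A_n$ and $\varepsilon\le A_n/M_n$, then some $w$ of mass $M$ gives exactly $n+1$ such minimizers.*

*In both parts the examples can be taken to have $n+1$ atoms.*

The proof uses four lemmas and the following observations about a nonzero $\sigma$.

(S1) If $\sigma$ has no dipoles and is of one sign on each of $k+1$ intervals which partition $\mathbb R$, single points being allowed, then it has at most $k$ sign changes.

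(S2) A combination of $2n$ atoms, or of atoms and dipoles at $n$ points, has at most $2n-1$ sign changes.

(S3) A nonzero constant plus atoms and dipoles at $k$ points has at most $2k$ sign changes. Further atoms with the sign of the constant may be added without changing this bound.

For (S1), put the roots of $q$ where the sign changes. Should $q\sigma$ vanish, a divisor of $q$ reduces $\sigma$ to a single atom. For (S2), choose $q$ to leave a single atom. For (S3), put double roots at the $k$ points.

**LEMMA 2.1.** *The densities $g_1(t)=e^t\exp(-e^t)$ and $ae^t(1+e^t)^{-a-1}$, $a>0$, are Descartes densities. The Descartes property is preserved by rescaling, by reflection, and by convolution with $e_a(t)=ae^{-at}1_{\{t>0\}}$ or its reflection, for any $a>0$.*

PROOF. Let $q\sigma$ be a nonzero positive measure, where $q$ has roots $x_1,\dots,x_k$. Put $\kappa=e^t$, $s=e^{-x}$, $s_i=e^{-x_i}$ and $\sigma_j=s\prod_{i\le j}(s_i-s)\,\sigma$. For the two densities, respectively, let

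$$I_j(\kappa)=\int e^{-\kappa s}\sigma_j(dx),\qquad I_j(\kappa)=\int(1+\kappa s)^{-a-1-j}\sigma_j(dx).$$

The derivative of $e^{\kappa s_{j+1}}I_j$, respectively $(1+\kappa s_{j+1})^{a+1+j}I_j$, is a positive function times $I_{j+1}$. Since $\sigma_k$ is nonzero and of one sign, $I_k$ has no zeros. By Rolle's theorem $I_0$ has at most $k$, and $g*\sigma$ is proportional to $\kappa I_0$.

Rescaling and reflection are immediate. Finally, let $h=g*\sigma$. The function $e^{at}(e_a*h)(t)$ has derivative $ae^{at}h(t)$ and tends to 0 at $-\infty$. Hence $e_a*h$ has no more zeros than $h$. $\square$

The same argument gives the classical rule of signs for Laplace transforms. If $\sigma$ has at most $k$ sign changes and $\varphi$ is smooth and positive, then $\int e^{zx}\varphi(x)\,\sigma(dx)$ has at most $k$ zeros in an open interval of absolute convergence.

A function is said to *vanish at* $\mathbf t=(t_1,\dots,t_m)$ if it vanishes at each $t_j$, repeated coordinates indicating multiplicity.

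**LEMMA 2.2.** (a) *For each $\mathbf t\in\mathbb R^{2n}$ there is a unique positive measure $w=w[\mathbf t]$ with $n$ atoms such that $g*w-1$ vanishes at $\mathbf t$.*

(b) *For each $\mathbf t\in\mathbb R^{2n+1}$ there are a unique positive measure $v=v[\mathbf t]$ with $n$ atoms and a unique number $b(\mathbf t)$ such that $\Lambda_v-b(\mathbf t)$ vanishes at $\mathbf t$.*

*In both cases there are no further zeros, and the atoms, their weights and $b$ depend smoothly on $\mathbf t$.*

PROOF. For $1\le j\le2n$, let $f_j(x)$ be the divided difference of $g(\cdot-x)$ at $t_1,\dots,t_j$ in case (a), and that of $G(\cdot-x)$ at $t_1,\dots,t_{j+1}$ in case (b). Put $\mathbf f=(f_1,\dots,f_{2n})$ and $\mathbf e=(1,0,\dots,0)$. In both cases the requirement on $\sum w_i\delta_{x_i}$ is

$$\sum_{i=1}^nw_i\mathbf f(x_i)=\mathbf e. \tag{2.4}$$

Each $f_j(x)$ is a multiple of an average of $g^{(j-1)}(\tau-x)$ over $\tau$, the multiple being 1 for $j=1$. Hence $\int\mathbf f(x)\,dx=\mathbf e$.

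No $\sigma$ of the kind in (S2) can annihilate $\mathbf f$, since $g*\sigma$ would then have $2n$ zeros. [In case (b), use Rolle's theorem.] It follows that the $f_j$ form a Chebyshev system, that (2.4) has at most one solution, and that its Jacobian in $(w_i,x_i)$ is nonsingular at a solution.

The vector $\mathbf e$ is interior to the convex cone generated by $\mathbf f(\mathbb R)$. Otherwise some nontrivial combination of the $f_j$ would be nonnegative with nonpositive integral, and so would vanish identically. Thus $\mathbf e$ is also interior to the cone generated by $\mathbf f(I)$ for some compact interval $I$. For a Chebyshev system of $2n$ continuous functions on $I$, every interior point of this cone is represented by a positive measure with exactly $n$ atoms, its lower principal representation [Karlin and Studden (1966), Chapter II]. This proves existence.

Smoothness follows from uniqueness and the implicit function theorem. By (S3), $1-g*w=g*(1-w)$ has at most $2n$ zeros when $w$ has $n$ atoms. Consequently $\Lambda_v-b$ has at most $2n+1$. $\square$

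Note that $w[\mathbf0]=v[\mathbf0]=w^*$, that $b(\mathbf0)=A_n$, and that $g*w^*<1$ except at the origin. We always number atoms so that $x_1<\dots<x_n$. The next lemma shows that separating the zeros costs mass.

**LEMMA 2.3.** (a) *$|w[\mathbf t]|\ge M_n$ for all $\mathbf t\in\mathbb R^{2n}$.*

(b) *In each coordinate of $\mathbf t\in\mathbb R^{2n+1}$, $b(\mathbf t)$ is nonincreasing and $|v[\mathbf t]|-b(\mathbf t)$ is nondecreasing. If $\mathbf t\ne\mathbf0$ and all $t_j\le0$, then $b(\mathbf t)>A_n$.*

PROOF. (a) By continuity we may assume $t_1<\dots<t_{2n}$. We show that every weight of $w[\lambda\mathbf t]$ is nondecreasing in $\lambda>0$. Since $\mathbf t$ is arbitrary, it is enough to consider the derivative at $\lambda=1$, denoted by a dot. Let $\psi=g*w[\lambda\mathbf t]$. The zeros of $\psi-1$ are simple, so $\psi'(t_j)$ has sign $(-1)^{j-1}$. Differentiating $\psi(\lambda t_j)=1$ gives $\dot\psi(t_j)=-t_j\psi'(t_j)$.

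Suppose that $\dot w_i<0$ for some $i$, and consider

$$D=\dot\psi+\dot x_i\psi'+(\dot w_i/w_i)(1-\psi).$$

The contributions of the $i$th atom cancel. Thus $D=g*\sigma$, where $\sigma$ is a negative constant plus atoms and dipoles at the other $n-1$ points. By (S3), $D$ has at most $2n-2$ zeros.

On the other hand, $D(t_j)=(\dot x_i-t_j)\psi'(t_j)$, and $D$ has negative limits at $t_0=-\infty$ and $t_{2n+1}=\infty$. So the sign of $D$ at $t_j$ is $(-1)^{j-1}\operatorname{sgn}(\dot x_i-t_j)$ for $0\le j\le2n+1$. This forces at least $2n$ zeros, whether or not $\dot x_i$ equals one of the $t_j$, a contradiction.

(b) Write $\Lambda_v(t)-b=(g*Y)(t)-t$, where $Y(x)=v(-\infty,x]-b$. This step function has lowest level $y_0=-b$ and highest level $y_n=|v|-b$. Assume $t_1<\dots<t_{2n+1}$, and let a dot now denote $\partial/\partial t_j$. Then $g*\dot Y$ vanishes at the $2n$ points $t_k$, $k\ne j$. At $t_j$ it equals $-\Lambda_v'(t_j)$, which has sign $(-1)^{j-1}$.

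Now $\dot Y$ consists of $n+1$ constant pieces separated by $n$ atoms. By (S1), $g*\dot Y$ has no further zeros, and neither $\dot y_0$ nor $\dot y_n$ can vanish. Counting the simple zeros on either side of $t_j$ shows that $g*\dot Y$ is positive near $-\infty$ and near $+\infty$. Its limits there are $\dot y_0$ and $\dot y_n$, so both are positive. Monotonicity follows for all $\mathbf t$ by continuity and symmetry.

Finally, adding $h$ to every $t_j$ subtracts $h$ from $b$. By symmetry, $\partial b/\partial t_j=-1/(2n+1)$ at $\mathbf0$, which gives the strict inequality. $\square$

It remains to compare arbitrary measures with those having $n$ atoms.

**LEMMA 2.4.** *Let $w$ be any finite positive measure.*

(a) *If $g*w-1$ takes the signs $-,+,\dots,-,+$ at $2n$ increasing points, then $|w|>M_n$.*

(b) *If $\Lambda_w-b$ vanishes at $\mathbf t\in\mathbb R^{2n+1}$ for a constant $b$, then $b\ge b(\mathbf t)$.*

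PROOF. (a) The hypothesis survives multiplication of $w$ by a constant slightly below 1, so it suffices to prove $|w|\ge M_n$. Put $\psi=g*w$, which tends to 0 at $\pm\infty$. There are disjoint compact intervals $J_1<\dots<J_n$ such that $\psi>1$ in their interiors and $\psi=1$ at their endpoints.

For $\boldsymbol\tau\in J=J_1\times\dots\times J_n$, let $\tilde w=w[\tau_1,\tau_1,\dots,\tau_n,\tau_n]$, with atoms at $x_1,\dots,x_n$. Since the Jacobian of (2.4) is nonsingular, there is a unique function

$$\Pi(x)=\sum_{k=1}^n\{\alpha_kg(\tau_k-x)+\beta_kg'(\tau_k-x)\}$$

with $\Pi(x_i)=1$ and $\Pi'(x_i)=0$ for all $i$. Its coefficients are continuous in $\boldsymbol\tau$.

The function $1-\Pi$ is the convolution of the reflection of $g$ with $1-\sum\alpha_k\delta_{\tau_k}+\sum\beta_k\delta'_{\tau_k}$. By (S3), its $n$ double zeros are all of its zeros. As it tends to 1 at $\pm\infty$, we get $\Pi\le1$. Moreover,

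$$\beta_k=0\quad\text{implies}\quad\alpha_k>0, \tag{2.5}$$

since otherwise (S3) would allow only $2n-2$ zeros. Integrating $\Pi$ against $\tilde w$ and against $w$, and using Lemma 2.3(a), we obtain

$$\sum_k\alpha_k=|\tilde w|\ge M_n,\qquad|w|\ge\sum_k\{\alpha_k\psi(\tau_k)+\beta_k\psi'(\tau_k)\}. \tag{2.6}$$

We now choose $\boldsymbol\tau$. By Brouwer's theorem, the map sending $\boldsymbol\tau$ to the point of $J$ nearest to $\boldsymbol\tau-\boldsymbol\beta(\boldsymbol\tau)$ has a fixed point. At that point there are three cases for each $k$.

- If $\beta_k>0$, then $\tau_k$ is the left endpoint of $J_k$, so $\psi(\tau_k)=1$ and $\psi'(\tau_k)\ge0$.
- If $\beta_k<0$, then $\tau_k$ is the right endpoint, so $\psi(\tau_k)=1$ and $\psi'(\tau_k)\le0$.
- If $\beta_k=0$, then $\alpha_k>0$ by (2.5), and $\psi(\tau_k)\ge1$.

In each case the $k$th term of the last sum in (2.6) is at least $\alpha_k$. Hence $|w|\ge M_n$.

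(b) Let $v=v[\mathbf t]$, with atoms at $x_1,\dots,x_n$, and put

$$\sigma(x)=w(-\infty,x]-v(-\infty,x]+b(\mathbf t)-b.$$

Then $g*\sigma$ vanishes at $\mathbf t$, and so has at least $2n+1$ zeros. If $b<b(\mathbf t)$, then $\sigma$ is positive to the left of $x_1$. It is nondecreasing on each of the other $n$ intervals determined by the $x_i$. By (S1) it has at most $2n$ sign changes, a contradiction. $\square$

PROOF OF THEOREM 2.1. (a) Arbitrarily near a strict local minimum, $\Lambda_w'$ takes a negative value on the left and a positive value on the right. Necessity therefore follows from Lemma 2.4(a).

If $M>M_n$, choose $\mathbf t$ near $\mathbf0$ with distinct coordinates and $|w[\mathbf t]|<M$. Then $g*w[\mathbf t]-1$ has $2n$ simple zeros. They persist when the missing mass is placed at a sufficiently remote point, and $n$ of them are nondegenerate local minima.

(b) The set (2.2) is a left half-line. After a translation, let $\tau_1<\dots<\tau_n<0$ and $0$ be minimizers. The first $n$ are interior points, so $\Lambda_w-\Lambda_w(0)$ vanishes at $\mathbf t=(\tau_1,\tau_1,\dots,\tau_n,\tau_n,0)$. Lemmas 2.4(b) and 2.3(b) give

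$$\varepsilon M\ge(G*w)(0)=\Lambda_w(0)\ge b(\mathbf t)>A_n.$$

For the converse, take $\mathbf t=(-n,-n,\dots,-1,-1,0)$ and $v=v[\lambda\mathbf t]$. The function $b(\lambda\mathbf t)=\Lambda_v(-n\lambda)\ge n\lambda$ increases continuously from $A_n$ to $\infty$. The hypotheses imply $(1-\varepsilon)M>M_n-A_n$. We can therefore choose $0<\lambda_1<\lambda_2$ with

$$b(\lambda_1\mathbf t)<\varepsilon M<b(\lambda_2\mathbf t)<M-(M_n-A_n).$$

By Lemma 2.3(b), $|v|\le b(\lambda\mathbf t)+M_n-A_n<M$ for $\lambda\in[\lambda_1,\lambda_2]$.

We place the missing mass at a large point $R$ and readjust the other atoms so that

$$\sum_{i=1}^nw_i\mathbf f(x_i)+\Big(M-\sum_{i=1}^nw_i\Big)\mathbf f(R)=\mathbf e,$$

where $\mathbf f$ is formed from $\lambda\mathbf t$. Since $\mathbf f(R)\to0$ as $R\to\infty$, the implicit function theorem gives a solution for large $R$. It is continuous in $\lambda\in[\lambda_1,\lambda_2]$ and tends uniformly to the solution of (2.4). The resulting measure $w$ is positive, has mass $M$, and makes $\Lambda_w-\Lambda_w(0)$ vanish at $\lambda\mathbf t$.

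On $(-\infty,0]$, the function $\Lambda_v-\Lambda_v(0)$ is positive apart from $n$ zeros of order exactly two and a simple zero at 0, and it tends to $\infty$ at $-\infty$. As $R\to\infty$, $\Lambda_w-\Lambda_v$ and its first two derivatives tend to 0 uniformly in $t\le0$ and $\lambda$. Thus for large $R$, $\Lambda_w$ has exactly $n+1$ minimizers on $(-\infty,0]$. By the intermediate value theorem, some $\lambda$ gives $\Lambda_w(0)=\varepsilon M$, and then (2.2) is precisely $t\le0$. $\square$

COMMENTS. 1. The remote atom in the examples corresponds to a small value of $T$, that is, to a mixture component concentrated near $\boldsymbol\mu_0$.

2. The theorem applies to other mixture problems. The standard normal density $\phi$ is a Descartes density by the rule of signs, and $\phi^{(j)}/\phi$ is a polynomial of degree $j$. Hence a location mixture of $\phi$ can cross the level $h$ at least $2n$ times if and only if $1/h>\sum\omega_i/\phi(z_i)$, where $z_i,\omega_i$ form the $n$-point Gauss rule for the weight $\phi$.

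## 3. The exponentially weighted $\rho$ function.

Throughout this section $\rho(s)=1-e^{-s}$. For $\mathscr P$, $\mathscr E_p$ and $\mathscr N_p$, the density $g$ is $g_1$, $g_1*e_a$ and $ae^t(1+e^t)^{-a-1}$, respectively. By Lemma 2.1, Theorem 2.1 applies to all three. In asymptotic statements $p$ and $\varepsilon$ are fixed.

**PROPOSITION 3.1.** *For $\mathscr P$, with $s_i,\omega_i$ the $n$-point Gauss rule for the weight $e^{-s}$ on $(0,\infty)$,*

$$M_n=\sum_i\omega_ie^{s_i}/s_i,\qquad A_n=\sum_i\omega_i(e^{s_i}-1)/s_i=M_n-H_n.$$

*Moreover, $A_n>H_{2n}$ and $A_n=\log(4n)+\gamma+o(1)$.*

**PROPOSITION 3.2.** *For $\mathscr E_p$, $A_n>H_{2n}$, $A_n=\log(4n)+\gamma+o(1)$ and*

$$H_{n-1}\le M_n-A_n-2/p\le H_n.$$

**PROPOSITION 3.3.** *For $\mathscr N_p$, with $y_i,\omega_i$ the $n$-point Gauss rule for the weight $a(1-y)^{a-1}$ on $(0,1)$,*

$$M_n=\sum_i\frac{\omega_i}{ay_i(1-y_i)^a}=4\log n+O(1).$$

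*If $p=2$, then $M_n=4H_n$ and $A_n=2H_n$.*

In particular, $A_n/M_n\ge1/2$ for all $n$ in $\mathscr P$, in $\mathscr N_2$ and in $\mathscr E_p$ with $p\ge4$. It holds for all large $n$ in $\mathscr E_2$ and $\mathscr E_3$, because $2A_n-M_n\to\log4-2/p>0$. In these cases Theorem 2.1(b) is an equivalence for every $\varepsilon\le1/2$. This gives (1.4) and (1.5), and inverting the asymptotic formulas gives the following growth rates.

**COROLLARY 3.1.** *As $c\to\infty$,*

$$N(c)\sim\tfrac12e^{c/p-\gamma}\ \text{ in }\mathscr P,\qquad N(c)\sim\tfrac12e^{(c-1)/p-\gamma}\ \text{ in }\mathscr E_p,\qquad N(c)\asymp e^{c/(2p)}\ \text{ in }\mathscr N_p.$$

*If $\varepsilon\le1/2$, then $K(c,\varepsilon)\sim\frac14e^{2\varepsilon c/p-\gamma}$ in $\mathscr P$, and also in $\mathscr E_p$ for $p\ge2$.*

We discuss some consequences before proving the propositions.

COMMENTS. 1. *Guarantees for all distributions.* The first few thresholds for $c/p$ in $\mathscr P$ are, to two decimals:

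| $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $n$ local minima | 1.36 | 1.96 | 2.34 | 2.62 |
| $n+1$ tied minimizers, $\varepsilon=1/2$ | 1.72 | 2.42 | 2.85 | 3.16 |

Thus no distribution gives two local minima when $c\le1.96p$. Since $A_1=e-1$ and $M_1=e$, the constrained minimizer is unique for every law of $S_0$ when $c\le(e-1)p/(2\varepsilon)$, and this bound is best possible for $\varepsilon\le1-1/e$. It also excludes a tie between a local minimum and the boundary, which regularity does not. Finally, $M_n>H_n+H_{2n}>\log(2n^2)+2\gamma$ gives $N(c)<0.4e^{c/p}$ for all $c$.

2. *The example of Kent and Tyler.* In $\mathscr N_2$, two local minima are possible exactly when $c>6$. The boundary case is the equal mixture of two normal distributions with variance ratio $7+4\sqrt3$. At their value $c=8.3$ the largest possible number is three, since $4H_3<8.3<4H_4$.

3. *The full objective function.* Suppose the radial density is smooth and strictly decreasing. Propositions 3.1 and 3.2 of Kent and Tyler (2001) show that every critical point of $L$ has the form $(\boldsymbol\mu_0,\Sigma_0/\kappa)$, and that nondegenerate local minima of $l$ are local minima of $L$. Convolving $w$ with a narrow normal density gives our examples in $\mathscr E_p$ such a radial density and preserves their nondegenerate minima. So, over these elliptical distributions, the value of $N(c)$ for $\mathscr E_p$ is also the largest number of local minima of $L$.

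PROOF OF PROPOSITION 3.1. Write $s=e^{-x}$, and let $G_1$ be the distribution function of $g_1$. For a finite positive measure $\nu$ on whose support $s$ is bounded, put $r_j(\nu)=\int s^{j+1}e^{-s}\nu(dx)/j!$. Expanding the exponentials gives, for $|1-\kappa|<1$,

$$(g_1*\nu)(\log\kappa)-1=\kappa\sum_{j\ge0}(r_j-1)(1-\kappa)^j,\qquad(G_1*\nu)(0)=\sum_{j\ge0}\frac{r_j}{j+1}. \tag{3.1}$$

Thus $w^*$ is characterized by $r_j=1$ for $j<2n$. Equivalently, $s_i=e^{-x_i}$ and $\omega_i=w_is_ie^{-s_i}$ form the Gauss–Laguerre rule $Q_n(f)=\sum\omega_if(s_i)$. This gives the sums for $M_n$ and $A_n$, and (3.1) gives $A_n>H_{2n}$. The nodes are the zeros of the Laguerre polynomial $\mathscr L_n(s)=\sum_k\binom nk(-s)^k/k!$, so

$$M_n-A_n=Q_n(1/s)=\int_0^\infty\frac{1-\mathscr L_n(s)}se^{-s}\,ds=\sum_{k=1}^n\binom nk\frac{(-1)^{k-1}}k=H_n.$$

For the asymptotics, recall that $Q_n(s^j)$ is the top left entry of $B^j$, where $B$ is the symmetric tridiagonal matrix with diagonal $1,3,\dots,2n-1$ and off-diagonal $1,2,\dots,n-1$. The nodes are the eigenvalues of $B$, so its row sums give $s_i\le4n$. Also, $Q_n(s^j)$ is a weighted count of paths of $j$ steps from height 0 to height 0 within $\{0,\dots,n-1\}$. From height $h$, a step up has weight 1, a level step has weight $2h+1$, and a step down has weight $h^2$.

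These paths encode permutations in a classical way [see Flajolet (1980), Foata and Zeilberger (1990)]. For a permutation $\pi$ of $\{1,\dots,j\}$, let $h_k=\#\{i\le k:\pi(i)>k\}$. This is the number of empty rows, and of empty columns, in the leading $k\times k$ block of the permutation matrix. A block with $h$ empty rows can be enlarged by one row and one column in $1$, $2h+1$ or $h^2$ ways, according as $h$ rises, stays fixed or falls. Hence, for a uniformly random $\pi$,

$$r_j=Q_n(s^j)/j!=P(\max_kh_k<n)\le1.$$

Each $h_k$ is hypergeometric with mean $k(j-k)/j\le j/4$, and $P(h_k-Eh_k\ge u)\le\exp(-2u^2/k)$ by Hoeffding (1963). For fixed $\eta\in(0,4)$ and $j\le(4-\eta)n$, it follows that $1-r_j\le4n\exp(-\eta^2n/32)$. By (3.1), $A_n\ge\log(4n)+\gamma+o(1)$.

For the upper bound, let $\bar s$ be the largest value of $s$ on the support, so that $r_{j+1}\le\bar sr_j/(j+1)$. Since all $r_j\le1$, we have for every integer $m>\bar s$

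$$\sum_j\frac{r_j}{j+1}\le H_m+\frac1{m-\bar s}. \tag{3.2}$$

Take $m=\lceil(4+\eta)n\rceil$, and let $n\to\infty$ and then $\eta\to0$. $\square$

PROOF OF PROPOSITION 3.2. Let $\psi=g*w^*$, $s_i=e^{-x_i}$, $\omega_i=w_is_ie^{-s_i}$ and $Q(f)=\sum\omega_if(s_i)$. Since $g+g'/a=g_1$, we have $g_1*w^*=\psi+\psi'/a$. Near 0, $\psi-1$ is asymptotic to a negative multiple of $t^{2n}$. By (3.1), $r_j(w^*)=1$ for $j\le2n-2$ and $r_{2n-1}(w^*)>1$. Thus, for the weight $e^{-s}$, the rule $Q$ is exact up to degree $2n-2$ and overestimates the integral of $s^{2n-1}$.

From $G+g/a=G_1$ we get $M_n-A_n=Q(1/s)+1/a$. For $n\ge2$ the polynomial $q_1=(1-\mathscr L_{n-1}^2)/s$ has degree $2n-3$, so

$$Q(1/s)\ge Q(q_1)=Q_{n-1}(q_1)=H_{n-1}.$$

For $n=1$ this lower bound is trivial. The polynomial $q_2=\{1-\prod(1-s/s_i)^2\}/s$ has degree $2n-1$ and a negative leading coefficient, so

$$Q(1/s)=Q(q_2)\le Q_n(q_2)\le Q_n(1/s)=H_n.$$

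This proves the bounds on $M_n-A_n$.

Next put $\nu=e_a*w^*$, so that $G_1*\nu=G*w^*$. Apply Lemma 2.4(b) to $g_1$, $\nu$ and $\mathbf t=\mathbf0$. It shows that $A_n$ is at least the corresponding constant for $\mathscr P$, which gives both lower bounds on $A_n$. The upper bound will follow from (3.1) and (3.2) once we show that all $r_j(\nu)\le1$ and that $\bar s=\max s_i\le\{4+o(1)\}n$.

The function $1-\nu(x)$ equals 1 to the left of $x_1$ and increases on each of the other $n$ intervals determined by the atoms. It therefore has at most $2n$ sign changes. By the rule of signs,

$$\int e^{-(z+1)x}\exp(-e^{-x})\{1-\nu(x)\}\,dx$$

has at most $2n$ zeros in $z>-1$. At an integer $z=j$ it equals $j!\{1-r_j(\nu)\}$, so its zeros are $0,\dots,2n-1$. Since $r_j(\nu)\to0$, we conclude that $r_j(\nu)<1$ for $j\ge2n$.

Exactness of $Q$ up to degree $2n-2$ makes the square matrix with entries $\sqrt{\omega_i}\,\mathscr L_k(s_i)$, $0\le k<n$, orthogonal. Hence $1/\omega_i=\sum_{k<n}\mathscr L_k(s_i)^2$. Also $\psi\le1$ implies $w_i\max g\le1$. Apply Cauchy's estimate on $|z|=e^{-2h}$, $h>0$, to the generating function

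$$\sum_k\mathscr L_k(s)z^k=(1-z)^{-1}\exp\{-sz/(1-z)\}.$$

We obtain

$$\max g\le\frac1{w_i}=s_ie^{-s_i}\sum_{k<n}\mathscr L_k(s_i)^2\le\frac{ns_i}{(1-e^{-2h})^2}\exp(4nh-s_i\tanh h).$$

Therefore $\limsup\bar s/n\le4h/\tanh h$, and we let $h\to0$. $\square$

PROOF OF PROPOSITION 3.3. With $y=e^t/(1+e^t)$ we have $g=ay(1-y)^a$ and $g\,dt=a(1-y)^{a-1}dy$. By induction, $g^{(j)}/g$ is a polynomial in $y$ of degree exactly $j$. The equations defining $w^*$ are $\sum w_ig^{(j)}(-x_i)=\int g^{(j)}\,dt$ for $j<2n$. They say that $y_i=y(-x_i)$ and $\omega_i=w_ig(-x_i)$ form the stated Gauss rule, which gives the sum for $M_n$.

We next show that $M_n=x_n-x_1+O(1)$. For a suitable constant $C$, we have $\Lambda_{w^*}-A_n=g*\sigma$ with $\sigma(x)=w^*(-\infty,x]-x-C$. This $\sigma$ decreases on each of $n+1$ intervals, and $g*\sigma$ has $2n+1$ zeros. By (S1), $\sigma$ must change sign within both $(-\infty,x_1)$ and $(x_n,\infty)$. These two sign changes are a distance $M_n$ apart, so $M_n>x_n-x_1$.

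In the other direction, $g*w^*\le1$ bounds the mass which $w^*$ gives to a unit interval, uniformly in $n$. As $g$ has a finite first moment, the integral of $g*w^*$ outside $[x_1,x_n]$ is bounded. Hence $M_n=\int g*w^*\,dt\le x_n-x_1+O(1)$.

The extreme zeros of Jacobi polynomials lie at distances of exact order $n^{-2}$ from the endpoints [Szegő (1975), Theorem 8.1.2]. Thus $x_n-x_1=4\log n+O(1)$.

If $a=1$, symmetry gives $M_n=2A_n=2\sum\omega_i/y_i$. In terms of the Legendre polynomials $P_k$,

$$\sum_i\frac{\omega_i}{y_i}=\int_0^1\frac{1-P_n(1-2y)}y\,dy=\sum_{k=1}^n\int_{-1}^1\frac{P_{k-1}(z)-P_k(z)}{1-z}\,dz.$$

By the Christoffel–Darboux formula, the $k$th integrand is $k^{-1}\sum_{j<k}(2j+1)P_j(z)$, whose integral is $2/k$. $\square$

## 4. The biweight $\rho$ function.

Now let $\rho(s)=1-(1-s)_+^3$. Then $g=g_2$ for $\mathscr P$ and $g=g_2*e_a$ for $\mathscr E_p$, where $g_2(t)=3e^t(1-e^t)_+^2$. These are not Descartes densities, but they are limits of Descartes densities. In the limit, all the thresholds after the first coincide.

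**THEOREM 4.1.** *For the biweight, let $c^*=5p/4$ in $\mathscr P$ and $c^*=5p/4+1$ in $\mathscr E_p$.*

(a) *If $c\le c^*$, then $l$ has at most one strict local minimum for every law in the class.*

(b) *If $c>c^*$, then $l$ has infinitely many strict local minima for some law in the class.*

PROOF. Comparing Laplace transforms shows that $g_2$ is the convolution of the three densities $ke^{kt}1_{\{t<0\}}$, $k=1,2,3$. For $t\le0$, $g(t)$ is a linear combination of $e^t$, $e^{2t}$ and $e^{3t}$. For $t\ge0$, it is zero in the case of $\mathscr P$ and a positive multiple of $e^{-at}$ in the case of $\mathscr E_p$. Put $M^*=2c^*/p$, which is $5/2$ or $5/2+1/a$, respectively.

(a) Suppose there are two strict local minima, so that $g*w-1$ takes the signs $-,+,-,+$. These signs persist when $g$ is replaced by $g*h$, where $h(t)=g_1(t/\delta)/\delta$ and $\delta$ is small. By Lemma 2.1, $g*h$ is a Descartes density. Let $w^*$ be its extremal measure for $n=2$, and put $\nu=h*w^*$. Then $\nu$ is smooth, $g*\nu-1=O(t^4)$ at the origin, and $M>|\nu|$ by Lemma 2.4(a). It suffices to show that $|\nu|\ge M^*$.

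In both classes $g_2*\nu-1=O(t^3)$; for $\mathscr E_p$, use $g_2=g+g'/a$. Put $d_k=\int_0^\infty e^{-kx}\{\nu(x)-1\}\,dx$. The derivatives of orders $j=0,1,2$ at the origin give $d_1-2\cdot2^jd_2+3^jd_3=0$. Hence all $d_k=0$. With $s=e^{-x}$, this says

$$\int_{x\ge0}s^k\,\nu(dx)=1/k,\qquad k=1,2,3. \tag{4.1}$$

On $[0,1]$ we have $1-7s+15s^2-9s^3=(1-s)(1-3s)^2\ge0$. Therefore

$$\nu[0,\infty)\ge7-\tfrac{15}2+3=\tfrac52.$$

For $\mathscr E_p$, combine (4.1) with $(g*\nu)(0)=1=\int g$. This gives $\int_{x<0}e^{ax}\nu(dx)=1/a$, so $\nu(-\infty,0)\ge1/a$. Thus $|\nu|\ge M^*$ in both cases.

(b) Put $d=M-M^*>0$ and

$$w=\tfrac94\delta_{\log3}+\tfrac14\delta_0+1_{(-d,0)}+a^{-1}\delta_{-d}, \tag{4.2}$$

omitting the last term for $\mathscr P$. This measure has mass $M$. Its first two atoms satisfy (4.1), so for $t\le0$ they make the same contribution to $(g*w)(t)$ as Lebesgue measure on $(0,\infty)$. For $t\ge-d$, the last term makes the same contribution as Lebesgue measure on $(-\infty,-d)$, this contribution being zero for $\mathscr P$. Hence $g*w=1$ on $[-d,0]$, and $\Lambda_w$ is constant there.

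Let $\mathscr D=(1-\partial)(1-\partial/2)(1-\partial/3)(1+\partial/a)$, where $\partial$ denotes differentiation and the last factor is omitted for $\mathscr P$. Then $\mathscr Dg=\delta_0$. Choose a smooth function $\varphi$, compactly supported in $(-d,0)$, with infinitely many strict local minima. For small $\eta>0$, the measure $\tilde w=w+\eta\mathscr D\varphi'$ is positive and has mass $M$. It satisfies $\Lambda_{\tilde w}=\Lambda_w+\eta\varphi$, as required. $\square$

COMMENT. Example (4.2) also shows that the constrained minimizers can fill an interval. Consider $\mathscr E_p$. Since $e^{at}g(t)$ is nondecreasing, $g(t+d)/a\le\int_{t+d}^\infty g$, and so $g*w\le1$ for all $t\le0$. Thus $\Lambda_w$ is nonincreasing up to its constant stretch. From $G(t)+g(t)/a=\rho(e^t)$ we find $(G*w)(0)=M-\frac23-1/a$, and hence $(G*w)(-d)=\frac{11}6$. The minimizers therefore fill a nondegenerate interval whenever

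$$\tfrac{11}6<\varepsilon M\le M-\tfrac23-2/p.$$

For $\varepsilon=1/2$ and $p\ge2$, this holds for every $c>11p/6$.

## 5. Regression.

For the CM-functionals of regression of Mendes and Tyler (1996), with a symmetric unimodal error density, the scale is determined by (1.2) and (1.3) with $p=1$ and $S_0$ the squared error; see Kent and Tyler [(2001), Section 4]. The relevant class is thus $\mathscr E_1$.

With the exponentially weighted $\rho$ and $\varepsilon=1/2$, the scale is unique for every such error density when $c\le e-1$. The largest number of local minima of the profile is asymptotic to $\frac12e^{c-1-\gamma}$ as $c\to\infty$.

With the biweight, every such error density gives at most one strict local minimum if and only if $c\le9/4$. The value $c=2.568$, studied by Berrendero, Mendes and Tyler (2007) for its maximum bias at the normal model, exceeds this threshold. At that tuning, some symmetric unimodal error density gives the profile infinitely many strict local minima.

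## REFERENCES

BERRENDERO, J. R., MENDES, B. V. M. and TYLER, D. E. (2007). On the maximum bias functions of MM-estimates and constrained M-estimates of regression. *Ann. Statist.* **35** 13–40.

DYTSO, A., YAGLI, S., POOR, H. V. and SHAMAI, S. (2020). The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inform. Theory* **66** 2006–2022.

FLAJOLET, P. (1980). Combinatorial aspects of continued fractions. *Discrete Math.* **32** 125–161.

FOATA, D. and ZEILBERGER, D. (1990). Denert's permutation statistic is indeed Euler–Mahonian. *Stud. Appl. Math.* **83** 31–59.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

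KASHYAP, N. and KRISHNAPUR, M. (2020). How many modes can a mixture of Gaussians with uniformly bounded means have? arXiv:2005.01580.

KENT, J. T. and TYLER, D. E. (1996). Constrained M-estimation for multivariate location and scatter. *Ann. Statist.* **24** 1346–1370.

KENT, J. T. and TYLER, D. E. (2001). Regularity and uniqueness for constrained M-estimates and redescending M-estimates. *Ann. Statist.* **29** 252–265.

MENDES, B. and TYLER, D. E. (1996). Constrained M-estimation for regression. In *Robust Statistics, Data Analysis and Computer Intensive Methods* 299–320. Springer, New York.

MICCHELLI, C. A. and PINKUS, A. (1977). Moment theory for weak Chebyshev systems with applications to monosplines, quadrature formulae and best one-sided $L^1$-approximation by spline functions with fixed knots. *SIAM J. Math. Anal.* **8** 206–230.

POLYANSKIY, Y. and WU, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

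SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TATSUOKA, K. and TYLER, D. E. (2000). On the uniqueness of S-functionals and M-functionals under nonelliptical distributions. *Ann. Statist.* **28** 1219–1243.
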